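\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\mainmatter
\title{A First-Moment Proof of the Kamble--Walrand Truncation Theorem for the M/G/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A First-Moment Proof of the Truncation Theorem}
\institute{}
\maketitle

\begin{abstract}
Kamble and Walrand showed that an M/G/1 queue with unknown service times can be scheduled with nearly optimal mean sojourn time as follows: use an optimal policy for the service times truncated at a large level $s$, and finish the longer jobs at low priority in preemptive last-come-first-served order. We give a short proof under their hypothesis, that the load $\rho=\lambda E(X)$ is less than one. The proof charges the delay of the long jobs to the cost of the truncated queue, and uses no recursion and no second moment. It bounds the expected excess cost per busy period by $E(X\ind{X>s})/(1-\rho)^3$.
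\end{abstract}

\section{Introduction}

Suppose that jobs reach a single server in a Poisson stream, that service may be preempted, and that the aim is to minimize the mean sojourn time. A server that knows the service times should work on the job closest to completion (see \cite{schrage}). A server that knows only the age of each job, meaning the service it has received so far, should follow the Gittins index (see \cite{gittins,aar}). This index is computed from the whole service time distribution, including a tail about which data say little.

Kamble and Walrand \cite{kw} proved that the far tail can be ignored in any stable M/G/1 queue. Their policy schedules the first $s$ units of every job optimally and leaves the rest to a low priority queue, served in preemptive last-come-first-served (LCFS) order. Its excess cost vanishes as $s$ grows, even if the service times have infinite variance. Later work treats other kinds of imperfect knowledge. Misspecified distributions are studied in \cite{mnpz}, and policies built from samples in \cite{rhs} and \cite{ggo}\footnote{Only the abstract of \cite{rhs} was available to us, so we make no comparison with its proofs.}.

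The proof in \cite{kw} cuts a busy period at the first time $L$ at which no high priority work remains, and derives a recursive inequality for the low priority cost. If $M$ jobs have been demoted by then, using this inequality takes four more first-step equations, for $E(M)$, $E(L)$, $E(ML)$ and $E(M^2)$, and then an asymptotic analysis of truncated second moments. We show that none of these calculations is needed.

The policy, and the reduction of the theorem to a bound on the low priority cost, are taken from \cite{kw}. We also use the classical device of bounding the sojourn time of a tagged job by a busy period started by the work that can be served ahead of it (see \cite{hb}, and \cite{soap} for a general tagged-job analysis of age-based policies). Ordinarily one goes on to evaluate that work by a formula of Pollaczek--Khinchine type, which involves a second moment. A recent example is \cite[Section 5.1]{ggo}, where the argument is credited to Scully. Our contribution is to skip this evaluation and bound the work in terms of the very cost that is being minimized.

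\subsection{An overview of the proof}

Let $\lambda$ be the arrival rate, let $X$ be a generic service time, and put $\rho=\lambda E(X)$.

\begin{definition}
Fix $s\geq 0$. The \emph{head} of a job of size $X$ is its first $X^s=\min(X,s)$ units of work. The job is \emph{long} if $X>s$, and its other $X-s$ units then form its \emph{residual}. The \emph{truncated queue} is the M/G/1 queue that receives only the heads.
\end{definition}

Under LCFS, an arriving job never waits for the jobs that are already at low priority. Each job that it finds at high priority has age at most $s$, and so has expected size at most $E(X\mid X>s)$. The arriving job is long with probability $P(X>s)$, and the product of these two numbers is
\[
\tau(s)=E(X\ind{X>s}),
\]
which tends to zero. It therefore suffices to \emph{count} the high priority jobs that arrivals find. Because arrivals are Poisson, the expected count over a busy period is $\lambda$ times the expected cost of the heads. That cost stays bounded as $s$ grows, since the heads are scheduled optimally.

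\section{Model and Result}

Job $1$ arrives at an empty system at time $a_1=0$. The later arrival times $a_2<a_3<\cdots$ form a Poisson process of rate $\lambda$. The sizes $X_1,X_2,\ldots$ are independent copies of $X$, independent of the arrivals. All policies are work-conserving and non-anticipating, so the size of a job is learned only when it finishes. They may preempt, share the server and randomize\footnote{Randomization does not lower the optimal cost, as one sees by conditioning on the random choices. A job or head of size zero finishes on arrival.}. The first busy period $B$, and the number $N$ of jobs in it, are the same under every policy. The cost of a policy is $E(\sum_{j=1}^N T_j)$, where $T_j$ is the sojourn time of job $j$. Let $V^*$ be the infimum of this cost.

\begin{definition}[PO-LCFS, \cite{kw}]
The priority optimal-LCFS policy with parameter $s$ keeps two queues.
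\begin{enumerate}
\item Each job stays in the \emph{primary} queue until its head is finished. This queue has preemptive priority, and each of its busy periods is scheduled by an optimal policy for the truncated queue.
\item Each long job then moves to the \emph{secondary} queue, which is served in preemptive LCFS order\footnote{The order may be that of arrival to the system or that of entry to the secondary queue. The proof covers both.} whenever the primary queue is empty.
\end{enumerate}
\end{definition}

Write the cost of this policy as $V^s=H^s+R^s$, where $H^s$ and $R^s$ are the expected total times that the jobs of $B$ spend in the primary and the secondary queue respectively.

We use two textbook facts.
\begin{enumerate}
\item[(A)] If $\rho<1$, a busy period that starts with $w$ units of work has mean length $w/(1-\rho)$ (see \cite[Chapter 27]{hb}).
\item[(B)] Poisson arrivals see time averages (see \cite{wolff,bremaud}): if $n(t)\geq0$ is a right-continuous step process that does not anticipate the arrivals, then
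\[
E\Big(\sum_{j\geq2}n(a_j-)\Big)=\lambda E\Big(\int_0^\infty n(t)\,dt\Big).
\]
\end{enumerate}
Taking $n$ to be the indicator of $B$ gives the usual formula $E(N)=1+\lambda E(X)/(1-\rho)=1/(1-\rho)$.

The last assertion of the following theorem is the main result of \cite{kw}.

\begin{theorem}
Suppose that $E(X)<\infty$ and $\rho=\lambda E(X)<1$. Then for every $s\geq0$ the PO-LCFS policy satisfies
\begin{equation}\label{main}
0\leq V^s-V^*\leq R^s\leq\frac{E(X\ind{X>s})}{(1-\rho)^3}.
\end{equation}
In particular, $R^s\to0$ and $V^s\to V^*$ as $s\to\infty$.
\end{theorem}

\begin{proof}
We prove two inequalities, valid for all $s\geq 0$:
\begin{align}
H^s&\leq V^*,\label{heads}\\
R^s&\leq\frac{\tau(s)}{1-\rho}\,\big(E(N)+\lambda H^s\big).\label{charge}
\end{align}
They imply the theorem. At $s=0$ the policy is plain preemptive LCFS and $H^0=0$, so (\ref{charge}) gives $V^*\leq R^0\leq E(X)/(1-\rho)^2$. For general $s$ we then have $V^s-V^*\leq R^s$ by (\ref{heads}), and
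\[
R^s\leq\frac{\tau(s)}{1-\rho}\left(\frac{1}{1-\rho}+\frac{\rho}{(1-\rho)^2}\right)=\frac{\tau(s)}{(1-\rho)^3}.
\]
Finally, $\tau(s)\to0$ because $E(X)<\infty$.

\medskip
\noindent\emph{Proof of (\ref{heads}).}
This inequality says that discarding the residuals cannot hurt. It is treated as evident in \cite{kw}, and we include the routine coupling for completeness. Take any policy $u$ for the original queue. The server of the truncated queue can simulate $u$, extending each head of size $s$ by an independent sample of $X-s$ given $X\geq s$. Let it serve each unfinished head at the rate used in the simulation, and give any spare capacity to the earliest unfinished head. Every head is then at least as far along as in the simulation. So this work-conserving policy learns of each completion in time to continue simulating, and finishes each head no later than $u$ does.

The heads of $B$ make up a whole number of busy periods of the truncated queue, which do not depend on the policy. Whether such a period belongs to $B$ is determined when it starts. Given the past at that moment, the policy just described pays in expectation at least the optimal cost for the period, which is what the primary queue of PO-LCFS pays. Summing over the periods shows that $H^s$ is at most the cost of $u$.

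\medskip
\noindent\emph{Proof of (\ref{charge}).}
Fix $j$, and let $\mathcal F_j$ consist of $a_j$ and everything the server has seen and done before that time. It is independent of $X_j$ and determines whether $j\leq N$. We work on this event. Let $n_j$ be the number of jobs that $j$ finds in the primary queue, and let $W_j$ be the sum of the full sizes of these jobs and of $j$ itself.

The jobs that $j$ finds in the secondary queue get no service until $j$ leaves: at first $j$ has priority over them, and afterwards it precedes them in LCFS order. During the sojourn of $j$, the server is therefore always busy with work that is counted in $W_j$ or arrives after $a_j$. Hence $T_j$ is at most the length of a busy period started by $W_j$ and fed by the later arrivals. These are independent of $\mathcal F_j$ and $X_1,\ldots,X_j$, so (A) gives
\begin{equation}\label{tag}
E(T_j\ind{X_j>s}\mid\mathcal F_j)\leq\frac{E(W_j\ind{X_j>s}\mid\mathcal F_j)}{1-\rho}.
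\end{equation}

Job $j$ contributes $\tau(s)$ to the numerator. Each of the other $n_j$ jobs has some age $x\leq s$. Given $\mathcal F_j$, its size is distributed as $X$ given $X>x$, because every size above $x$ would have produced the same observations. It thus contributes
\[
P(X>s)\,E(X\mid X>x)\leq\tau(s).
\]
This is trivial if $P(X>s)=0$. Otherwise it says that $E(X\mid X>x)\leq E(X\mid X>s)$, which holds because removing the values in $(x,s]$ can only raise the mean. The numerator in (\ref{tag}) is therefore at most $(1+n_j)\tau(s)$.

Only long jobs visit the secondary queue, so summing over $j$ yields
\[
R^s\leq E\Big(\sum_{j=1}^N T_j\ind{X_j>s}\Big)\leq\frac{\tau(s)}{1-\rho}\,E\Big(N+\sum_{j=1}^N n_j\Big).
\]
Now let $n(t)$ be the number of jobs of $B$ in the primary queue at time $t$. Its integral has mean $H^s$, and $n_1=0$, so (B) gives $E(\sum_{j=1}^N n_j)=\lambda H^s$. This proves (\ref{charge}).
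\qed
\end{proof}

\section{Conclusion}

In an M/G/1 queue with $\rho<1$, the low priority cost of PO-LCFS is controlled by its high priority cost through inequality (\ref{charge}), and the theorem of Kamble and Walrand follows. Dividing (\ref{main}) by $E(N)$ shows, by the renewal-reward theorem, that the mean sojourn time per job exceeds the optimum by at most $E(X\ind{X>s})/(1-\rho)^2$. To choose $s$ for a prescribed accuracy, it is thus enough to have bounds on the load and on the mean work brought by long jobs.

\begin{thebibliography}{11}
\footnotesize

\bibitem{aar}
Aalto, S., Ayesta, U., Righter, R. (2009). On the Gittins index in the M/G/1 queue. Queueing Systems, 63, 437--458.

\bibitem{bremaud}
Br\'emaud, P. (1981). Point Processes and Queues: Martingale Dynamics. Springer.

\bibitem{ggo}
Gast, N., Gaujal, B., Obrecht, A. (2026). Scheduling jobs with unknown size distribution in a M/G/1 queue: the shifted empirical Gittins. arXiv:2606.24703.

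\bibitem{gittins}
Gittins, J. C. (1989). Multi-armed Bandit Allocation Indices. Wiley.

\bibitem{hb}
Harchol-Balter, M. (2013). Performance Modeling and Design of Computer Systems: Queueing Theory in Action. Cambridge University Press.

\bibitem{kw}
Kamble, V., Walrand, J. (2013). Approximately optimal scheduling of an M/G/1 queue with heavy tails. arXiv:1303.0038.

\bibitem{mnpz}
Moseley, B., Newman, H., Pruhs, K., Zhou, R. (2025). Robust Gittins for stochastic scheduling. arXiv:2504.10743.

\bibitem{rhs}
Ramakrishna, S., Harlev, A., Scully, Z. (2026). Empirical Gittins for data-driven M/G/1 scheduling with arbitrary job size distributions. ACM SIGMETRICS 2026.

\bibitem{schrage}
Schrage, L. (1968). A proof of the optimality of the shortest remaining processing time discipline. Operations Research, 16(3), 687--690.

\bibitem{soap}
Scully, Z., Harchol-Balter, M., Scheller-Wolf, A. (2018). SOAP: One clean analysis of all age-based scheduling policies. Proceedings of the ACM on Measurement and Analysis of Computing Systems, 2(1), Article 16.

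\bibitem{wolff}
Wolff, R. W. (1982). Poisson arrivals see time averages. Operations Research, 30(2), 223--231.

\end{thebibliography}
\end{document}
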